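\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sop}{\mathrm{sp}}
\newcommand{\one}{\mathbf{1}}

\title{Two links on a ring with distance-decreasing weights:\\ why does an influencer choose opposite agents?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the ring theorem of Wang, Xing, Yi, Cao and Johansson on social power in the Friedkin--Johnsen (FJ) model. The agents lie on a ring and share a stubbornness in $(0,1)$. The weight matrix is symmetric and circulant, and the weights between distinct agents are nonincreasing in their distance and not all equal. An external influencer may add at most two links of a fixed positive weight. The theorem says that her optimal choices are exactly the pairs of agents at maximal distance. Adding two equilibrium equations expresses the value of a pair through one resolvent. The consecutive differences of this resolvent solve a nonnegative linear system on half of the ring, and one explicit path in that system gives the required strict inequality. Odd and even rings are treated together, and no condition on the self-weights is needed. A six-agent example shows that monotonicity of the last weight, which is missing from the displayed hypotheses of the original even case, cannot be dropped.
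\end{abstract}

\section{Introduction}

Someone who wants to sway a community can usually address only a few of its members, and must rely on them to pass her view on. In the FJ model \cite{FJ}, each final opinion is a weighted average of initial opinions, so her success can be measured by the mean weight that her own opinion receives. This is her social power. Wang, Xing, Yi, Cao and Johansson \cite{W} asked how she should place a limited number of links to maximize it. They obtained a greedy guarantee for general networks and exact solutions for special ones. Their most demanding result is the ring theorem \cite[Theorem~4]{W}: if equally stubborn agents form a symmetric ring whose weights decrease with distance, two links should be placed as far apart as possible.

The question belongs to the study of influence maximization and leader selection. For general networks, guarantees usually come from submodularity \cite{NWF,KKT}, which has been established by random walk arguments for several opinion models \cite{GTT,YCP,Boyd}. For unweighted even cycles, antipodal pairs of noisy leaders are shown to be optimal in \cite{FL,PYZ}. Those two works minimize a steady-state variance under nearest-neighbor coupling, so they do not cover the present problem.

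The only earlier proof of the ring theorem known to us is the one in \cite[Appendices D and E]{W}. It first uses a rank-two inversion formula to reduce the problem to finding the smallest entry of a resolvent. An expansion with three cases shows that products of symmetric circulant matrices preserve monotone rows. A second lemma, with three steps and three further cases, tracks strict inequalities in such products. A recursion along the powers $W,W^2,W^4,\dots$ of the weight matrix completes the odd case, and the even case is left as analogous.

This note keeps the idea of reducing to the resolvent and replaces the arguments. The contributions are the following.
\begin{itemize}
\item For a symmetric ring with common stubbornness in $(0,1)$, the reduction follows from adding two scalar equations (Lemma~\ref{le:value}).
\item If the weights between distinct agents are nonincreasing in distance and not all equal, a single linear system locates the smallest entries of the resolvent, for both parities (Lemma~\ref{le:decay}). It takes the place of both product lemmas and of the recursion.
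\item The ring theorem follows under these assumptions, with arbitrary self-weights (Theorem~\ref{th:ring}). The even case as displayed in \cite{W} omits one of the monotonicity inequalities and is false without it (Remark~\ref{re:compare} and Example~\ref{ex:six}).
\end{itemize}

The reflection used in Lemma~\ref{le:decay} is a classical device. It underlies the method of images and two-point rearrangement \cite{BT}; see \cite{Pruss} for discrete symmetrization. Passing from a monotone kernel to a nonnegative kernel that acts on differences is likewise familiar from Markov chain duality \cite{Sieg,DF}. What is added here is the direct use of these ideas on the resolvent equation, the path that gives strictness, and the short reduction. The proofs rely on no result from the cited works.

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:general} recalls the greedy guarantee, Section~\ref{sec:ring} treats rings, and Section~\ref{sec:ex} works out two examples. The proofs are in the appendices. The whole proof of the ring theorem is Appendix~\ref{ap:ring}, which is independent of Section~\ref{sec:general}.

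\medskip
\noindent\textbf{Notation.} Bold letters are column vectors. We write $\one$ for the all-ones vector, $\one_\s$ for the indicator vector of a set $\s$, and $\mathbf{e}_i=\one_{\{i\}}$. A stochastic matrix is a nonnegative matrix whose rows sum to one. On $\Z_n=\Z/n\Z$, the distance from $x$ to $0$ is $\|x\|=\min_{k\in\Z}|x-kn|$. Its largest value is $L=\lfloor n/2\rfloor$.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{FJ model}

Let $\V$ be a set of $n$ agents, let $W$ be a stochastic matrix indexed by $\V$, and let $\Theta=\mathrm{diag}(\theta_i)$, where $\theta_i\in[0,1]$ is the stubbornness of agent $i$. Without outside influence, opinions follow
\[
\mathbf{x}(t+1)=(I-\Theta)W\mathbf{x}(t)+\Theta\mathbf{x}(0).
\]

\subsection{Problem formulation}

An influencer with a fixed opinion $x_\ast$ links to a set $\s\subseteq\V$. Each agent in $\s$ gives her the weight $\omega\in(0,1]$ and scales its other weights by $1-\omega$. The dynamics become
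\[
\mathbf{x}(t+1)=H\mathbf{x}(t)+\Theta\mathbf{x}(0)+\mathbf{b}\,x_\ast,
\]
where
\[
H=\big(I-\omega\,\mathrm{diag}(\one_\s)\big)(I-\Theta)W,\qquad \mathbf{b}=\omega(I-\Theta)\one_\s .
\]
Every opinion remains a convex combination of $x_\ast$ and the initial opinions. The coefficient $\sum_{k<t}H^k\mathbf{b}$ of $x_\ast$ is therefore bounded, and it increases to a vector $\mathbf{p}=\mathbf{p}(\s)$ with
\begin{equation}\label{eq:p}
\mathbf{p}=\sum_{k\ge0}H^k\mathbf{b},\qquad \mathbf{p}=H\mathbf{p}+\mathbf{b}.
\end{equation}
This is the vector denoted by $\mathbf{p}_0$ in \cite{W}.

\begin{definition}[Social power]
The influencer's social power is $\sop(\s)=\dfrac{1+\one^\top\mathbf{p}(\s)}{n+1}$.
\end{definition}

\noindent\textbf{Problem.} For a given integer $K\ge1$,
\begin{equation}\label{eq:prob}
\text{maximize }\ \sop(\s)\quad\text{subject to }\ |\s|\le K .
\end{equation}

\section{Results for general graphs}\label{sec:general}

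The greedy algorithm starts from $\s_0=\emptyset$ and sets $\s_{k+1}=\s_k\cup\{v\}$, where $v\in\V$ maximizes $\sop(\s_k\cup\{v\})$.

\begin{theorem}[{\cite[Theorem 1]{W}}]\label{th:greedy}
If $\s^\ast$ solves \eqref{eq:prob}, then $\sop(\s_K)\ge(1-1/e)\,\sop(\s^\ast)$.
\end{theorem}

For completeness, Appendix~\ref{ap:general} proves this by writing $p_i(\s)$ as the probability that $\s$ meets a random set whose law does not depend on $\s$. This avoids the comparison of path products in \cite{W}. It is the coverage method of \cite{KKT} followed by the greedy estimate of \cite{NWF}, and we claim no new idea for it.

\section{Results for ring graphs}\label{sec:ring}

We now take $K=2$ and label the agents by residues, so that agent $i$ of \cite{W} is the residue $i-1$.

\begin{assumption}\label{as:ring}
The agent set is $\V=\Z_n$, the stochastic matrix $W$ has the form $W_{xy}=w_{\|x-y\|}$, and every agent has stubbornness $\theta\in(0,1)$.
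\end{assumption}

Put $a=1-\theta$ and $M=I-aW$. The resolvent $M^{-1}=\sum_{k\ge0}a^kW^k$ is nonnegative, symmetric and circulant. Hence its column $\mathbf{m}=M^{-1}\mathbf{e}_0$ satisfies
\[
[M^{-1}]_{xy}=m_{x-y},\qquad m_{-x}=m_x\ge0,\qquad m_0\ge1 .
\]
The first lemma evaluates every nonempty feasible set, up to rotation. Its consequence that the best pair minimizes $m_j$ is due to \cite[Lemma~5]{W}.

\begin{lemma}\label{le:value}
Under Assumption~\ref{as:ring}, let $\sigma=m_0$ if $\s=\{0\}$, and let $\sigma=m_0+m_j$ if $\s=\{0,j\}$ with $j\ne0$. Then
\begin{equation}\label{eq:value}
\one^\top\mathbf{p}(\s)=\frac{a\omega}{\theta}\cdot\frac{|\s|}{1-\omega+\omega\sigma}.
\end{equation}
\end{lemma}

To compare the entries of $\mathbf{m}$, we require that weights decrease with distance. The self-weight $w_0$ is left free.

\begin{assumption}\label{as:mono}
The weights satisfy $w_1\ge w_2\ge\dots\ge w_L$ and $w_1>w_L$. In particular, $n\ge4$.
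\end{assumption}

\begin{lemma}\label{le:decay}
Under Assumptions~\ref{as:ring} and~\ref{as:mono}, $m_0\ge m_1\ge\dots\ge m_{L-1}>m_L$.
\end{lemma}

\begin{theorem}[Ring theorem]\label{th:ring}
Under Assumptions~\ref{as:ring} and~\ref{as:mono}, and for every $\omega\in(0,1]$, the solutions of \eqref{eq:prob} with $K=2$ are exactly the pairs $\{x,y\}$ with $\|x-y\|=\lfloor n/2\rfloor$.
\end{theorem}

Appendix~\ref{ap:ring} proves the two lemmas and the theorem.

\begin{remark}\label{re:compare}
In the labels of \cite{W}, Theorem~\ref{th:ring} says that the optimal partner of agent $1$ is $s$ or $s+1$ when $n=2s-1$, and $s+1$ when $n=2s$. This is the conclusion of \cite[Theorem~4]{W}, whose displayed hypotheses are $w_0\ge w_1\ge\dots\ge w_{s-1}$ and $w_1>w_{s-1}$.

For odd $n$, these hypotheses imply Assumption~\ref{as:mono}. For even $n$, they imply it once $w_{s-1}\ge w_s$ is included. That inequality is evidently intended, since the theorem is introduced there for weights that decrease with distance. Example~\ref{ex:six} shows that the statement is false without it. The condition $\omega>0$ is also implicit in \cite{W}, because all sets have the same value when $\omega=0$.
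\end{remark}

\begin{remark}
Theorem~\ref{th:ring} also covers rings with $w_0<w_1$, including rings without self-loops, and even rings with $w_1=\dots=w_{L-1}>w_L$. Among nonincreasing weights, the condition $w_1>w_L$ is necessary. If it fails, $W$ is invariant under every permutation of the agents, and all pairs have the same value.
\end{remark}

\section{Numerical examples}\label{sec:ex}

The first example shows why the last weight must be included in the monotonicity assumption.

\begin{example}\label{ex:six}
Take $n=6$, $(w_0,w_1,w_2,w_3)=(\frac14,\frac14,0,\frac14)$ and $\theta=\omega=\frac12$. The displayed hypotheses of the even case of \cite[Theorem~4]{W} hold with $s=3$, but $w_3>w_2$. Substitution in $\mathbf{m}=\mathbf{e}_0+\frac12W\mathbf{m}$ confirms that
\[
\mathbf{m}=\tfrac1{35}(43,7,3,7,3,7)^\top .
\]
By \eqref{eq:value}, $\one^\top\mathbf{p}$ equals $70/81$ for a pair at distance $2$, $70/85$ for a pair at distance $1$ or $3$, and $35/78$ for a single agent. Antipodal pairs are therefore not optimal.
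\end{example}

The second example displays the linear system behind Lemma~\ref{le:decay}.

\begin{example}
Take $n=9$, $w_0=w_1=w_2=\frac15$, $w_3=w_4=0$ and $\theta=\frac12$. The differences $d_x=m_x-m_{x+1}$, $0\le x\le3$, solve $\mathbf{d}=\mathbf{e}_0+\frac12Q\mathbf{d}$, where
\[
Q=\frac15\begin{pmatrix}0&0&1&0\\0&1&1&1\\1&1&1&1\\0&1&1&0\end{pmatrix}.
\]
Positivity passes from $d_0$ to $d_3$ along the path $0,2,1,3$ of positive entries of $Q$. The exact solution is $\mathbf{d}=\frac{10}{7711}(780,11,89,10)^\top$.
\end{example}

\section{Conclusion}

For equally stubborn agents on a symmetric ring with distance-decreasing weights, the optimality of two opposite links was derived from two facts. The value of a pair is a decreasing function of the resolvent entry that joins its agents, and the differences of the resolvent solve a nonnegative system on half of the ring. The first fact uses that the two columns of the resolvent, restricted to the pair, have equal sums. Larger sets generally lack this property, and the conjecture of \cite{W} on dispersed choices for $K>2$ is not addressed here.

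\appendix

\section{Proof for Section~\ref{sec:general}}\label{ap:general}

\noindent\textbf{Proof of Theorem~\ref{th:greedy}.}
Run a walk from $i$ in rounds $0,1,2,\dots$, using fresh independent randomness for each choice. In a round at $v$, the walk stops with probability $\theta_v$. If it does not stop, it marks $v$ with probability $\omega$ and then, whether or not it has marked, moves to $u$ with probability $W_{vu}$. Let $\R$ be the set of nodes that are ever marked. Its law does not involve $\s$.

A round at $v$ marks a node of $\s$ with probability $b_v$. It moves to $u$ without doing so with probability $H_{vu}$. Thus $[H^k\mathbf{b}]_i$ is the probability that the first mark in $\s$ is made in round $k$. By \eqref{eq:p}, $p_i(\s)=\mathbb{E}[\chi(\s)]$, where $\chi(\s)$ is the indicator of $\R\cap\s\ne\emptyset$.

For every outcome of $\R$, the function $\chi$ is nondecreasing and
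\[
\chi(\s^\ast)-\chi(\s_k)\le\sum_{v\in\s^\ast}\big(\chi(\s_k\cup\{v\})-\chi(\s_k)\big).
\]
Indeed, if the left side is $1$, any $v\in\R\cap\s^\ast$ contributes $1$ on the right. Taking expectations, summing over $i$ and using the greedy rule, we get
\[
\sop(\s^\ast)-\sop(\s_k)\le K\big(\sop(\s_{k+1})-\sop(\s_k)\big).
\]
Hence $\sop(\s^\ast)-\sop(\s_K)\le(1-1/K)^K\sop(\s^\ast)\le\sop(\s^\ast)/e$. \hfill$\square$

\section{Proofs for Section~\ref{sec:ring}}\label{ap:ring}

\noindent\textbf{Proof of Lemma~\ref{le:value}.}
By \eqref{eq:p}, $p_x=a[W\mathbf{p}]_x$ outside $\s$, and $p_x=(1-\omega)a[W\mathbf{p}]_x+a\omega$ on $\s$. In terms of $\mathbf{q}=M\mathbf{p}=\mathbf{p}-aW\mathbf{p}$, this says
\[
q_x=0\quad(x\notin\s),\qquad (1-\omega)q_x+\omega p_x=a\omega\quad(x\in\s).
\]
Since $p_x=\sum_{y\in\s}m_{x-y}q_y$, we have $\sum_{x\in\s}p_x=\sigma\one^\top\mathbf{q}$. Adding the equations on $\s$ therefore gives
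\[
(1-\omega+\omega\sigma)\one^\top\mathbf{q}=a\omega|\s| .
\]
The columns of $W$ sum to one, so $\one^\top\mathbf{q}=\theta\one^\top\mathbf{p}$, and \eqref{eq:value} follows. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma~\ref{le:decay}.}
Let $d_x=m_x-m_{x+1}$ and $\J=\{0,\dots,L-1\}$. We must show that $d_x\ge0$ on $\J$ and that $d_{L-1}>0$.

\smallskip
\emph{Step 1: folding the ring.} Since $W$ is circulant, taking differences in $\mathbf{m}=\mathbf{e}_0+aW\mathbf{m}$ gives $\mathbf{d}=\mathbf{e}_0-\mathbf{e}_{-1}+aW\mathbf{d}$. Since $m_{-x}=m_x$, we have $d_{-1-y}=-d_y$. The pairs $\{y,-1-y\}$, $y\in\J$, partition $\Z_n$, except that for odd $n$ they miss the point $L\equiv-1-L$, where $d_L=0$. Group the terms of $W\mathbf{d}$ by these pairs. The restriction of $\mathbf{d}$ to $\J$, still written $\mathbf{d}$, then satisfies
\begin{equation}\label{eq:fold}
\mathbf{d}=\mathbf{e}_0+aQ\mathbf{d},\qquad Q_{xy}=w_{|x-y|}-w_{\|x+y+1\|}\quad(x,y\in\J).
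\end{equation}

\emph{Step 2: nonnegativity.} For $x,y\in\J$ we have $|x-y|+x+y=2\max\{x,y\}\le n-2$, and so
\begin{equation}\label{eq:dist}
|x-y|<\min\{x+y+1,\ n-1-x-y\}=\|x+y+1\| .
\end{equation}
Thus $Q_{xy}\ge0$ for $x\ne y$. Also $Q_{xx}\ge-1$, and $Q_{xy}\le W_{xy}$ for all $x,y\in\J$. The matrix $B=\frac{a}{1+a}(I+Q)$ is therefore nonnegative, with row sums at most $\frac{2a}{1+a}<1$. Adding $a\mathbf{d}$ to both sides of \eqref{eq:fold} and dividing by $1+a$ yields
\[
\mathbf{d}=\frac{\mathbf{e}_0}{1+a}+B\mathbf{d},\qquad\text{hence}\qquad
\mathbf{d}=\frac1{1+a}\sum_{k\ge0}B^k\mathbf{e}_0\ge\mathbf{0}.
\]
The first of these equations now shows that $d_0>0$, and that $d_y>0$ and $Q_{xy}>0$ together imply $d_x>0$.

\smallskip
\emph{Step 3: a path to the last difference.} Choose $r\in\{1,\dots,L-1\}$ with $w_r>w_{r+1}$. Then
\[
Q_{xy}>0\qquad\text{whenever}\qquad 1\le|x-y|\le r<\|x+y+1\| .
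\]
By \eqref{eq:dist}, this condition holds for all $x,y\in\J$ with $|x-y|=r$. Write $L-1=t+kr$ with $0\le t<r$ and $k\ge1$. The condition also holds for $(x,y)=(t,r)$, because $1\le r-t\le r<r+t+1\le L$. Positivity of $\mathbf{d}$ therefore passes along the path
\[
0,\quad r,\quad t,\quad t+r,\quad\dots,\quad t+kr=L-1 ,
\]
and $d_{L-1}>0$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:ring}.}
Rotations preserve $\sop$, so it is enough to compare $\emptyset$, $\{0\}$ and the pairs $\{0,j\}$. By Lemma~\ref{le:value}, the value of $\{0,j\}$ is a strictly decreasing function of $m_j=m_{\|j\|}$. By Lemma~\ref{le:decay}, the best pairs are exactly those with $\|j\|=L$. Such a pair is strictly better than $\{0\}$: passing from $\{0\}$ to the pair doubles the numerator in \eqref{eq:value} and less than doubles the denominator, since $m_L<m_0$. It is also strictly better than $\emptyset$, for which $\mathbf{p}=\mathbf{0}$. \hfill$\square$

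\end{document}
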